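# Matching Good Luck: A Nearly Tight Seed Budget for Misinformation Prevention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The misinformation prevention problem asks for $k$ seeds of a positive cascade that best limit a misinformation cascade with known seeds. Approximation algorithms come close to the optimum, but they do not say how good the optimum is. We compare it with chance, in the independent cascade model where the two cascades start together and share their propagation probabilities. Suppose that, with probability at least $\mathrm e^{-t}$, the unopposed misinformation reaches at most $Q$ of the $n$ users, where $0<Q\le n$. We prove that, on every directed network, $O\big(n(t/Q)^{2/3}\ln^{1/3}(\mathrm en/Q)\big)$ greedy seeds bring its *expected* spread down to $2Q$. For $t\ge1$ and $4t\le Q\le n/12000$, some networks require $\Omega(n(t/Q)^{2/3})$ seeds. Thus, for constant $t\ge1$ and $Q$ a small constant fraction of $n$, the worst-case budget is $\Theta(n^{1/3})$, however many seeds the misinformation has. If the misinformation always stops within $D$ rounds, then $O(tDn/Q)$ seeds suffice. The proofs treat reverse sampling as a decision tree whose queries are paid for by marginal prevention.

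## I. Introduction

The same false story, released by the same accounts, may reach much of a network on one occasion and die out on another. A platform that answers with a positive cascade would like to make the second outcome the usual one. In this paper we ask how many seeds this takes.

**Misinformation Prevention.** Budak *et al.* [1] formulated the misinformation prevention (MP) problem for competing independent cascades. Its objective is monotone and submodular when the cascades share their probabilities. Following the reverse sampling method of Borgs *et al.* [2], sampling-based approximation algorithms were designed for it and its variants in [3], [4], [5]. Tong and Du [6] introduced hybrid sampling, which simulates the misinformation and then finds, for each user it reaches, the nodes that could have protected that user. All these guarantees are relative to the best seed set. They leave open how much misinformation that set lets through.

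**Fluctuation of a Cascade.** Two quantities appear in [6] as costs. The first is $\max_1$, the largest prevention effect of one seed, which bounds the time needed for a sample. The second is the variance of the diffusion outcome, for which only the trivial bound $n^2$ is used. We show that the fluctuation of the outcome and the effect of a seed are linked. If the misinformation has a fair chance of falling far below its mean, then some seed saves many users. This remains true after any set of positive seeds has been placed, as long as the expected number of misinformed users is well above the lucky outcome.

**Contribution.** Let $X$ be the number of non-seed users reached by the unopposed misinformation. Let $r_k$ be the expected number still misinformed after $k$ greedy seeds. Assume that $\Pr[X\le Q]\ge \mathrm e^{-t}$ with $Q\ge 0$ and $t>0$. In the model of [6], we prove the following.

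1. On every network (Theorem 2),
$$r_k\le Q+20\,\frac nk\Big(t^2\,r_k\ln\frac{\mathrm en}{r_k}\Big)^{1/3}.$$
In particular, $\lceil 20n^{1/3}/\epsilon\rceil$ seeds bring the mean spread down to at most the unopposed median plus $\epsilon n$.
2. If the misinformation always stops within $D$ rounds, then $r_k\le 2Q+27tDn/k$ (Theorem 3).
3. For $t\ge1$ and $4t\le Q\le n/12000$, the budget that the first bound gives for reaching $2Q$ is optimal within a factor $O(\ln^{1/3}(\mathrm en/Q))$ (Theorem 5). The term $tDn/k$ in the second bound is optimal within a constant factor for $t\ge1$, $D\geq 9$ and $tD\le k\le n/(48D^2)$ (Theorem 4).

The upper bounds do not depend on the degrees, the probabilities, or the number of misinformation seeds. One seed sequence satisfies them for all $Q$ and $t$ at once.

**Organization.** Sec. II gives the model and the question. Sec. III analyzes reverse sampling as a decision tree. Sec. IV proves the upper bounds and compares them with earlier work. Sec. V constructs the worst-case instances, and Sec. VI concludes.

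## II. System Model

We use the model of [6]. The network is a directed graph $G=(V,E)$ with $n$ nodes. Each edge $e$ is *live* with probability $p_e\in(0,1]$, independently of the others. A *realization* $g$ is the set of live edges, and $\mu$ denotes its law. The misinformation starts from a known set $S_r$, and the positive cascade starts at the same time from a set $S$ of our choice. Both cross one live edge per round. A user adopts the first cascade to arrive, and the misinformation wins ties.

Let $U=V\setminus S_r$. A user $v\in U$ who adopts the misinformation is *lost*. Let $X_S$ be the number of lost users, and put
$$X=X_\emptyset,\qquad r(S)=\mathbb E[X_S].$$
The MP problem maximizes $f^*(S)=r(\emptyset)-r(S)$ subject to $|S|\le k$.

**Definition 1 (Plausible Level).** For $t>0$, a number $Q\ge0$ is *$t$-plausible* if $\Pr[X\le Q]\ge \mathrm e^{-t}$.

**Problem 1 (Seed Budget).** Find the least integer $K(n,Q,t)$ such that every $n$-node instance in which $Q$ is $t$-plausible has a set $S$ with $|S|\le K(n,Q,t)$ and $r(S)\le2Q$.

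**Remark 1.** For other interventions, a lucky outcome need not be cheap to match. Join one misinformation seed to each of $h\ge2$ relays with probability $1/h$, and join every relay to the same $h$ further users with probability $1$. Then $\Pr[X=0]\ge1/4$. After deleting any $h/2$ or fewer nodes of $U$, the expected spread is still at least $(1-\mathrm e^{-1/2})h/2$. The same holds for that many positive seeds starting one round late. In our model, one seed on a relay gives $r(S)\le1$.

### A. Protectors and Marginal Gains

Write $\operatorname{dis}_g$ for directed distance in $g$, and let $d(v)=\operatorname{dis}_g(S_r,v)$. When $d(v)<\infty$, the *protector set* of $v\in U$ is
$$P_v=\{u:\operatorname{dis}_g(u,v)<d(v)\}.$$
By [6, Lemma 1], $v$ is lost exactly when $d(v)<\infty$ and $P_v\cap S=\emptyset$. For a fixed $S$, we call this event $L_v$.

Let $\gamma(S)=\max_{y\in V}\big(r(S)-r(S\cup\{y\})\big)$, so that $\gamma(\emptyset)=\max_1$. For every node $y$,
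$$\sum_{v\in U}\Pr[L_v\text{ and }y\in P_v]=r(S)-r(S\cup\{y\})\le\gamma(S).\tag{1}$$
Summing over $y$ and using $v\in P_v$ gives
$$r(S)\le\sum_{v\in U}\mathbb E\big[|P_v|\,\mathbf 1_{L_v}\big]\le n\gamma(S).\tag{2}$$

We will also use
$$H(x)=x\ln(\mathrm en/x),\qquad H(0)=0.$$
On $(0,n]$, the function $H$ is increasing, $H(x)/x$ is decreasing, and $x\le H(x)\le n$.

## III. Reverse Sampling as a Decision Tree

Fix $S$, and write $r=r(S)$ and $\gamma=\gamma(S)$. Alg. 1 decides whether $v$ is lost by querying edges one at a time. It is the reverse search of [6], modified to stop at positive seeds, to test edges from $S_r$ first, and to skip edges from nodes already found. Edges are scanned in a fixed order.

> **Algorithm 1: Search from $v\in U$**
>
> 1. $P\leftarrow\{v\}$; $F\leftarrow\{v\}$.
> 2. **while** $F\ne\emptyset$ and $F\cap S=\emptyset$ **do**
> 3. &emsp; **for** each edge $(s,y)$ with $s\in S_r$ and $y\in F$: query it, and **return** 1 if it is live.
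> 4. &emsp; $F'\leftarrow\emptyset$.
> 5. &emsp; **for** each edge $(u,y)$ with $u\in U$ and $y\in F$: if $u\notin P$, query it, and if it is live add $u$ to $P$ and $F'$.
> 6. &emsp; $F\leftarrow F'$.
> 7. **return** 0.

**Lemma 1.** *Alg. 1 queries no edge twice, and the head of every queried edge lies in $P$. It returns 1 exactly when $v$ is lost. In that case the final $P$ equals $P_v$, exactly $|P_v|$ queried edges are live, and these contain a path of length $d(v)$ from $S_r$ to $v$.*

*Proof.* An edge is queried only while its head is in $F$, and a node is in $F$ for at most one iteration. By induction, after $j$ complete iterations we have $d(v)>j$, the set $F$ consists of the nodes at distance $j$ to $v$, and $P$ consists of those at distance at most $j$.

If $F$ is then empty, $d(v)=\infty$. If $F$ meets $S$, then $\operatorname{dis}_g(S,v)<d(v)$. In both cases $v$ is not lost. If line 3 returns 1, then $d(v)=j+1$ and $P=P_v$ avoids $S$, so $v$ is lost. The live queried edges are one for each node of $P\setminus\{v\}$, which together form a breadth-first tree, and one from $S_r$. ∎

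By (1), few searches query a given edge and then return 1. Searches that return 0 are not controlled in this way, so we cut them short.

A *transcript* $\sigma$ is the list of queries and answers up to some point of the search. We identify it with the event that these answers occur. Given $\theta>0$ and a law $\nu$ on realizations, the *$(\theta,\nu)$-search* runs Alg. 1 with one change. Before each query, it gives up and returns 0 if the current transcript satisfies
$$\mu(\sigma\cap L_v)<\theta\,\nu(\sigma).$$
This search is used only in the analysis, so the test need not be efficiently computable.

**Lemma 2.** *The $(\theta,\nu)$-searches satisfy*
$$r-n\theta\le\sum_{v\in U}\mu(\text{the search from $v$ returns }1)\le r,\tag{3}$$
$$\sum_{v\in U}\nu(\text{the search from $v$ queries }e)\le\gamma/\theta\quad\text{for every edge }e.\tag{4}$$

*Proof.* For a fixed $v$, the transcripts at which the search gives up are disjoint events. They therefore contain at most $\theta\sum_\sigma\nu(\sigma)\le\theta$ of the $\mu$-measure of $L_v$. This gives (3).

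Let $y$ be the head of $e$. The transcripts at which the search from $v$ goes on to query $e$ are also disjoint, and each has $\nu(\sigma)\le\mu(\sigma\cap L_v)/\theta$. On $\sigma\cap L_v$ we have $y\in P_v$, by Lemma 1. Summing and applying (1) gives (4). ∎

Next we weaken the edges and show that most successful searches survive. For real $\eta$, let $\mu_\eta$ be the product law with edge probabilities
$$q_e(\eta)=\frac{p_e\mathrm e^{-\eta}}{1-p_e(1-\mathrm e^{-\eta})}.\tag{5}$$
This multiplies the odds of each edge by $\mathrm e^{-\eta}$, and $q_e'=-q_e(1-q_e)$.

**Lemma 3.** *Let $\eta\ge0$, and let $Y$ count the $v\in U$ whose $(\theta,\mu_\eta)$-search returns 1. Then*
$$\mathbb E_{\mu_\eta}[Y]\ge r-n\theta-\eta\sqrt{2n\gamma H(r)}-\eta^2n\gamma/2.$$

*Proof.* For a transcript $\sigma$, let $a(\sigma)$ be its number of live edges, and let $b(\sigma)$ be the sum of $p_e$ over all its queried edges. Applying $1-x\le \mathrm e^{-x}$ to the denominator in (5), we get for every real $\xi$
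$$\mu_\xi(\sigma)\ge\mu(\sigma)\exp\big(-\xi a(\sigma)+(1-\mathrm e^{-\xi})b(\sigma)\big).$$

Let $\mathcal T$ be the set of pairs $(v,\sigma)$ such that the $(\theta,\mu_\eta)$-search from $v$ returns 1 with transcript $\sigma$. Put $\pi=\sum_{\mathcal T}\mu(\sigma)$, so that $r-n\theta\le\pi\le r$ by (3). If $\pi=0$, the claim is trivial. Otherwise, let $\bar a$ and $\bar b$ be the averages of $a$ and $b$ over $\mathcal T$ with weights $\mu(\sigma)/\pi$. Lemma 1 and (2) give $\bar a\ge1$ and $\pi\bar a\le n\gamma$. Keeping $\mathcal T$ fixed, Jensen's inequality gives
$$\sum_{\mathcal T}\mu_\xi(\sigma)\ge\pi\exp\big(-\xi\bar a+(1-\mathrm e^{-\xi})\bar b\big)\quad\text{for all real }\xi.\tag{6}$$

We use (6) twice. Its left side is at most $n$, because the transcripts belonging to one $v$ are disjoint. Put $\ell=\ln(\mathrm en/\pi)$ and take $\xi=-\lambda<0$. Then $\lambda\bar a-(\mathrm e^\lambda-1)\bar b\le\ell$. Since $1-\lambda/2\le\lambda/(\mathrm e^\lambda-1)\le1$, it follows that
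$$\bar b\ge(1-\lambda/2)\bar a-\ell/\lambda.$$
The choice $\lambda=\sqrt{2\ell/\bar a}$ yields $\bar b\ge\bar a-\sqrt{2\ell\bar a}$.

Now take $\xi=\eta$, for which the left side of (6) is $\mathbb E_{\mu_\eta}[Y]$. As $\eta-\eta^2/2\le1-\mathrm e^{-\eta}\le\eta$, the exponent is at least $-\eta^2\bar a/2-\eta\sqrt{2\ell\bar a}$. Hence
$$\mathbb E_{\mu_\eta}[Y]\ge\pi-\eta^2\pi\bar a/2-\eta\sqrt{2(\pi\ell)(\pi\bar a)}.$$
It remains to use $\pi\ge r-n\theta$, $\pi\bar a\le n\gamma$ and $\pi\ell=H(\pi)\le H(r)$. ∎

## IV. The Seed Budget

### A. The Idea

Suppose that $r(S)$ is well above $Q$ and that no further seed helps much. Then the searches of Sec. III certify, in expectation, well over $Q$ misinformed users, while each edge is queried by few of them. We show that the probability of $\{X\le Q\}$ must then grow at a high exponential rate as the edges are weakened. By Lemma 3, the growth lasts over a whole interval of $\eta$. A probability cannot exceed 1, so it must have been very small at $\eta=0$.

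### B. A Differential Inequality

Give each edge $e$ an independent, finite-valued variable that determines whether $e$ is live and may carry extra information. Let $q_e$ be the probability that $e$ is live. The event $A=\{X\le Q\}$ is decreasing, that is, preserved by deleting live edges. Let $I_e$ be the probability that $g\setminus\{e\}\in A$ and $g\cup\{e\}\notin A$.

**Lemma 4 (O'Donnell, Saks, Schramm and Servedio [7]).** *If a decision tree with output $Z\in\{0,1\}$ queries the variable of $e$ with probability $\delta_e$, then*
$$|\operatorname{Cov}(Z,\mathbf 1_A)|\le\sum_e\delta_e\,q_e(1-q_e)I_e.$$

This is the two-function inequality [7, Eq. (6)] applied to $2Z-1$ and $\mathbf 1_A$. Indeed, resampling the variable of $e$ changes $\mathbf 1_A$ with probability $2q_e(1-q_e)I_e$.

**Lemma 5.** *Let $q_e(\eta)$, for $0\le\eta\le\eta_0$, be differentiable edge probabilities with $q_e(0)=p_e$ and $-q_e'\ge q_e(1-q_e)$. Let $\kappa,\rho>0$. Suppose that for each such $\eta$ there is a finite family of decision trees with outputs in $\{0,1\}$ and total output $Y$ such that, under the probabilities $q_e(\eta)$:*

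1. *$Y\le X$ always;*
2. *$\mathbb E[Y]\ge Q+\kappa$;*
3. *each edge is queried by at most $\rho$ trees in expectation.*

*Then $\mu(X\le Q)\le\exp(-\kappa\eta_0/\rho)$.*

*Proof.* Let $\phi(\eta)$ be the probability of $A$. As a function of the $q_e$, it is multilinear with partial derivatives $-I_e$. Thus $\phi'\ge\sum_eq_e(1-q_e)I_e$. Since $Y\le Q$ on $A$, summing Lemma 4 over the trees gives
$$\kappa\phi\le\phi\,\mathbb E[Y]-\mathbb E[Y\mathbf 1_A]\le\rho\sum_eq_e(1-q_e)I_e\le\rho\phi'.$$
Therefore $1\ge\phi(\eta_0)\ge\phi(0)\exp(\kappa\eta_0/\rho)$. ∎

### C. The Lower Tail

**Theorem 1.** *For every instance, every $S\subseteq V$ and every $0<\Delta\le r(S)$,*
$$\Pr[X\le r(S)-\Delta]\le\exp\left(-\frac{\Delta^3}{45\,(n\gamma(S))^{3/2}\,H(r(S))^{1/2}}\right).$$

*Proof.* Write $r=r(S)$ and $\gamma=\gamma(S)$, and note that $\gamma>0$ by (2). Set
$$Q=r-\Delta,\qquad\theta=\frac{\Delta}{3n},\qquad\eta_0=\frac{\Delta}{5\sqrt{n\gamma H(r)}}.$$
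We apply Lemma 5 to the probabilities (5) and the $(\theta,\mu_\eta)$-searches. A search that returns 1 has found a live path from $S_r$, so $Y\le X$. By Lemma 3 and $\Delta\le H(r)$, for $\eta\le\eta_0$ we have
$$\mathbb E_{\mu_\eta}[Y]\ge r-\frac\Delta3-\frac{\sqrt2\,\Delta}5-\frac\Delta{50}\ge Q+\frac\Delta3.$$
So we may take $\kappa=\Delta/3$ and, by (4), $\rho=3n\gamma/\Delta$. Then $\kappa\eta_0/\rho$ is the fraction in the statement. ∎

**Remark 2.** Taking $S=\emptyset$ shows that every $t$-plausible $Q<\mathbb E[X]$ satisfies
$$\max\nolimits_1\ge\frac{(\mathbb E[X]-Q)^2}{13\,n^{4/3}t^{2/3}}.$$
If the mean of $X$ exceeds its median by $\Omega(n)$, then a single seed saves $\Omega(n^{2/3})$ users in expectation.

### D. Determining $k$

For $\alpha\in(0,1]$, call $\emptyset=S_0\subseteq\dots\subseteq S_k$ an *$\alpha$-greedy sequence* if each step adds at most one node and $r(S_i)-r(S_{i+1})\ge\alpha\gamma(S_i)$. The exact greedy algorithm has $\alpha=1$. We write $r_i=r(S_i)$.

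**Theorem 2.** *For every instance, every $t$-plausible $Q$ and every $\alpha$-greedy sequence with $k\ge1$,*
$$r_k\le Q+\frac{20n}{\alpha k}\big(t^2H(r_k)\big)^{1/3}\le Q+\frac{20\,n^{4/3}t^{2/3}}{\alpha k}.\tag{7}$$
*If $0<Q\le n$ and $0<\epsilon\le1$, then $r_k\le(1+\epsilon)Q$ whenever*
$$k\ge\frac{26\,n}{\alpha\epsilon}\Big(\frac tQ\Big)^{2/3}\ln^{1/3}\frac{\mathrm en}{Q}.\tag{8}$$

*Proof.* We may assume $r_k>Q$. Put $\Delta_i=r_i-Q$ and $z_i=\Delta_i/\Delta_k\ge1$. Since $\Pr[X\le Q]\ge \mathrm e^{-t}$ and $45^{2/3}<13$, Theorem 1 gives
$$\gamma(S_i)\ge\frac{\Delta_i^2}{13n\,(t^2H(r_i))^{1/3}}.$$
As $Q\ge0$, we have $r_k\le r_i\le z_ir_k$, and so $H(r_i)\le z_iH(r_k)$. It follows that
$$z_i-z_{i+1}\ge\beta z_i^{5/3},\qquad\text{where }\beta=\frac{\alpha\Delta_k}{13n\,(t^2H(r_k))^{1/3}}.$$
Hence $\beta\le\int_{z_{i+1}}^{z_i}z^{-5/3}dz$ for each $i<k$. Summing gives $k\beta\le\int_1^\infty z^{-5/3}dz=3/2$. This and $H\le n$ prove (7).

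Now assume (8), and suppose that $r_k=xQ$ with $x>1+\epsilon$. Using $H(r_k)\le xH(Q)$ in (7), we get $(x-1)x^{-1/3}\le20\epsilon/26$. The left side increases with $x$, so it exceeds $2^{-1/3}\epsilon>20\epsilon/26$. This is a contradiction. ∎

### E. Shallow Cascades

Far fewer seeds are needed when the misinformation finishes in a few rounds. For an integer $D\ge1$, let
$$\tau_D=\mathbb E\,\big|\{v:D<d(v)<\infty\}\big|$$
be the expected number of users it reaches after round $D$ when unopposed.

**Theorem 3.** *For every instance, every $D\ge1$, every $t$-plausible $Q$ and every $\alpha$-greedy sequence with $k\ge1$,*
$$r_k\le Q+\tau_D+\sqrt{\frac{27\,tDn\,r_k}{\alpha k}}.$$
*Consequently $r_k\le2(Q+\tau_D)+27tDn/(\alpha k)$. Also, for $\epsilon>0$, we have $r_k\le Q+\tau_D+\epsilon n$ whenever $k\ge27tD/(\alpha\epsilon^2)$.*

*Proof.* Fix $S$ with $\Delta=r(S)-Q-\tau_D>0$, and write $r=r(S)$ and $\gamma=\gamma(S)$. Set $\theta=\Delta/(3n)$ and $\eta_0=\Delta/(3Dr)$.

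Draw $g$ from $\mu$, and mark each edge independently with probability $\mathrm e^{-\eta}$. The marked edges of $g$ form a realization $g'$ with probabilities $q_e=p_e\mathrm e^{-\eta}$. These satisfy $-q_e'=q_e\ge q_e(1-q_e)$. We apply Lemma 5 to $g'$, where a query reveals both the state of an edge in $g$ and its mark.

The tree for $v$ runs the $(\theta,\mu)$-search on $g$. It outputs 1 if the search returns 1 and the path given by Lemma 1 is entirely marked. Thus $Y\le X(g')$, and (4) allows $\rho=3n\gamma/\Delta$.

In expectation, at most $\tau_D$ successful searches have $d(v)>D$. Each other successful search has an unmarked edge on its path with probability at most $\eta D$. By (3), for $\eta\le\eta_0$,
$$\mathbb E[Y]\ge r-n\theta-\tau_D-\eta Dr\ge Q+\Delta/3.$$
Lemma 5 and the plausibility of $Q$ now give $\gamma\ge\Delta^3/(27tDnr)$.

Assume $r_k>Q+\tau_D$, and put $\Delta_i=r_i-Q-\tau_D$ and $z_i=\Delta_i/\Delta_k$. As before, $r_i\le z_ir_k$. Hence $z_i-z_{i+1}\ge\beta z_i^2$ with $\beta=\alpha\Delta_k^2/(27tDnr_k)$. Summing gives $k\beta\le\int_1^\infty z^{-2}dz=1$, which is the first claim. The other two follow from $\sqrt{xy}\le(x+y)/2$ and from $r_k\le n$. ∎

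### F. Finding the Seeds

The exact gains are not needed. An *R-sample* of [6] is the list of sets $P_v$, for all $v\in U$ with $d(v)<\infty$, in one random realization. The framework of [6] draws $l$ independent R-samples and greedily picks $k$ nodes that meet as many of these sets as possible.

**Lemma 6.** *Let $N>1$ and $l\ge36n^2\big(k\ln(n+1)+\ln 2N\big)$. With probability at least $1-1/N$, either the output $S$ has $r(S)<1$, or the chosen nodes form a $\frac12$-greedy sequence.*

*Proof.* Fix a node $y$ and a set $S'$ with $|S'|<k$ and $r(S')\ge1$. Then $\gamma(S')\ge1/n$ by (2). The gain of $y$ in one R-sample lies in $[0,n]$, and its mean is the true gain, which is at most $\gamma(S')$. By the Chernoff bound, the sample average errs by more than $\gamma(S')/4$ with probability at most $2\exp(-l\gamma(S')/(36n))$.

There are at most $(n+1)^k$ pairs $(S',y)$, so with probability at least $1-1/N$ no such error occurs. Every step taken from a set with $r(S')\ge1$ then gains at least $\gamma(S')/2$. ∎

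Thus hybrid sampling, in polynomial time and with high probability, either achieves Theorems 2 and 3 with $\alpha=1/2$ or leaves fewer than one lost user in expectation. It does not need to know $Q$, $t$ or $D$.

### G. Comparison with Existing Work

The guarantees in [1], [3]–[6] compare a seed set with the optimum, whereas ours bound the optimum itself. We know of no earlier bound on the remaining misinformation in terms of the quantiles of $X$. For a single cascade, Simpson *et al.* [8] study the complexity of computing and optimizing quantiles. Sadeh, Cohen and Kaplan [9] bound the variance of a $D$-round cascade using $D$, its mean and the largest influence of one node. Theorem 3 has a similar dependence on depth, but it concerns competing cascades and exponentially small probabilities.

Our tools come from the study of decision trees and percolation. Turning Lemma 4 into a differential inequality is the method of Duminil-Copin, Raoufi and Tassion [10], and its two-function form is used by Hutchcroft [11]. Lemma 3 is a rare-event relative of the square-root influence bound of O'Donnell and Servedio [12] and of the change of measure along an exploration used by Dewan and Muirhead [13]. Charging edge queries to single-node gains goes back to [2].

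The closest result is that of Benjamini, Schramm and Wilson [14]. They show that any algorithm computing a balanced monotone function of $m$ uniform bits reads some bit with probability $\Omega(m^{-1/3})$. Their nearly matching example is a critical layered graph, and Sec. V borrows this idea. Their theorem does not apply directly here, for three reasons. The event $L_v$ is not monotone, since a live edge can help either cascade. Marginal gains control only the successful searches. Finally, we need a bound in terms of nodes, with arbitrary edge probabilities and rare events. Lemmas 2, 3 and 5 deal with these points.

## V. Worst-Case Instances

### A. Construction

Let $t\ge1$, and let $D,k,n$ be positive integers with $tD\le k\le n/(48D^2)$. Put
$$w=\Big\lfloor\frac n{4D}\Big\rfloor,\qquad\lambda=\frac{tD}{32},\qquad M=\frac w{12k}.$$
Then $w\ge12kD$, $D\le M$, and $\lambda,D\le k$.

The network consists of one misinformation seed $s$, layers $V_1,\dots,V_D$ of $w$ nodes each, and an *audience* formed by the remaining nodes. It contains:

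- all edges from $s$ to $V_1$, with probability $\lambda/w$;
- all edges from $V_i$ to $V_{i+1}$ for $i<D$, with probability $1/w$;
- all edges from $V_D$ to the audience, with probability $M/w$.

The layers behave like a critical branching process. The misinformation may die inside them, but when it gets through, its route is hard to predict.

### B. Analysis

**Theorem 4.** *Let $t\ge1$ and $tD\le k\le n/(48D^2)$. In the above instance, the misinformation stops within $D+1$ rounds, the level $tD^2/16$ is $t$-plausible, and*
$$r(S)\ge\frac{tDn}{1536\,k}\quad\text{for every }S\text{ with }|S|\le k.$$

*Proof.* No path has more than $D+1$ edges, which gives the first claim.

*The lucky outcome.* We use Harris' inequality [15], which says that decreasing events are positively correlated under a product law. Let $u_j$ be the probability that a fixed node of $V_{D-j}$ has a live path to $V_D$, with $u_0=1$. Then
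$$1-u_{j+1}\ge(1-u_j/w)^w\ge(1-u_j/2)^2.$$
So $u_{j+1}\le u_j-u_j^2/4$, and induction gives $u_j\le4/(j+4)$. In the same way, $s$ fails to reach $V_D$ with probability at least
$$(1-\lambda u_{D-1}/w)^w\ge\exp(-2\lambda u_{D-1})\ge\exp(-8\lambda/D)=\mathrm e^{-t/4}.$$

The expected number of live paths from $s$ to each layer is $\lambda$. By Markov's inequality, with probability at least $1/2$ at most $2\lambda D=tD^2/16$ layer nodes are reached. Both events are decreasing, so
$$\Pr[X\le tD^2/16]\ge\tfrac12\mathrm e^{-t/4}\ge \mathrm e^{-t}.$$

*The effect of $k$ seeds.* We may assume $s\notin S$. Fix an audience node $v\notin S$. A *route* is a path $s,x_1,\dots,x_D,v$ with $x_i\in V_i$. All routes have the same probability of being live, and these probabilities sum to $\lambda M/w$. Call a route *clean* if it is the only live route and no node of $S$ has a live path to $v$. The events that different routes are clean are disjoint, and each implies that $v$ is lost.

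Choose a route uniformly and condition on its being live. An *approach* is a live path of positive length that ends on the route and uses none of its edges. If the route is not clean, then either it meets $S$, or some approach starts in $S\cup\{s,x_1,\dots,x_D\}$.

Without conditioning, the expected number of live paths from a layer node is $1/w$ to any fixed node of a later layer, and $M/w$ to $v$. From $s$ these numbers are $\lambda/w$ and $\lambda M/w$. The conditioning does not affect approaches. Their expected number is therefore at most $(D-1+M)/w$ from a layer node, and at most $\lambda(D+M)/w$ from $s$. A seed in a layer lies on the route with probability $1/w$, and seeds in the audience have no outgoing edges. So the route fails to be clean with probability at most
$$\frac{(\lambda+D+k)(D+M)}w\le\frac{3k\cdot2M}{w}=\frac12.$$

Hence $v$ is lost with probability at least $\lambda M/(2w)=tD/(768k)$. At least $n-1-n/4-k\ge n/2$ audience nodes lie outside $S$, and the bound follows. ∎

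Since $n/k\ge48D^2$, the bound on $r(S)$ is at least $D/2$ times the plausible level $Q=tD^2/16$. For $D\ge8$ we get $r(S)\ge2Q+tDn/(3072k)$, while $\tau_{D+1}=0$. In this range, the term $tDn/k$ of Theorem 3 is thus optimal within a constant factor.

We can now answer Problem 1.

**Theorem 5.** *For $t\ge1$ and $4t\le Q\le n/12000$,*
$$\frac{n}{2400}\Big(\frac tQ\Big)^{2/3}\le K(n,Q,t)\le\left\lceil26\,n\Big(\frac tQ\Big)^{2/3}\ln^{1/3}\frac{\mathrm en}Q\right\rceil.$$

*Proof.* The upper bound is Theorem 2 with $\alpha=\epsilon=1$.

For the lower bound, put $x=Q/t\ge4$, $D=\lfloor4x^{1/3}\rfloor+1$ and $k=\lfloor n/(48D^2)\rfloor$. Then
$$4x^{1/3}<D\le\min\{5x^{1/3},\,4x^{1/2}\}.$$
Thus $tD^3\le125Q\le n/96$, so $n/(48D^2)\ge2tD\ge2$ and
$$k\ge\frac n{96D^2}\ge\max\Big\{tD,\ \frac{n}{2400\,x^{2/3}}\Big\}.$$
Theorem 4 therefore applies. Since $tD^2/16\le Q$, the level $Q$ is $t$-plausible. Yet every $S$ with $|S|\le k$ has $r(S)\ge tD^3/32>2Q$. Hence $K(n,Q,t)>k$. ∎

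## VI. Conclusion and Future Work

We have bounded the misinformation that survives a greedy positive cascade by the outcomes that chance alone produces. In the range of Theorem 5, the worst-case budget for matching such an outcome within a factor of two is $n(t/Q)^{2/3}$, up to constants and the cube root of a logarithm. For cascades of bounded depth and constant $t$, a constant number of seeds matches it within any fixed fraction of $n$.

Three questions remain. First, we do not know whether the factor $\ln^{1/3}(\mathrm en/Q)$ is necessary. Second, our lower bound does not settle the dependence on $\epsilon$ in (8), and the purely additive bound $r_k\le Q+O\big(t(n/k)^{3/2}\big)$ may hold for $t\ge1$. Third, our worst-case instances are directed and dense, and the budget may be smaller on undirected or bounded-degree networks.
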